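\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Local}{\textsf{Local}}
\newcommand{\Congest}{\textsf{Congest}}

\title{Sleeping in Shifts: Deterministic MIS with $O(\log\log\log n)$\\ Node-averaged Awake Complexity in the \Local{} Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee, Gmyr and Pandurangan showed that a maximal independent set (MIS) of an $n$-node network can be computed while the average node is awake for $O(1)$ rounds in expectation. Their algorithm and its successors rely on randomness. For deterministic algorithms on general graphs, the best bound we know of on the node-averaged awake complexity is the worst-case bound $O(\sqrt{\log n}\log^* n)$ of Balliu, Fraigniaud, Olivetti and Rabie. It holds in the sleeping \Local{} model, where messages have unbounded size.

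We show that in this model almost all of the saving can be had without randomness. We give a \emph{deterministic} MIS algorithm for general graphs with \emph{$O(\log\log\log n)$ node-averaged awake complexity} and polylogarithmic round complexity. Another version has the same average, $O(\sqrt{\log n}(\log\log n)^4)$ worst-case awake complexity, and $O(n^{1/7})$ round complexity.

Both algorithms can also use random bits. With one shared random string of $\poly(\log\log n)$ bits, or with $O(\log\log\log n)$ private bits per node, their expected node-averaged awake complexity is $O(1)$. Correctness and all the deterministic bounds then still hold in every execution.
\end{abstract}

\section{Introduction}

The maximal independent set (MIS) problem is a standard test of what randomness contributes to distributed computing. Randomized algorithms with $O(\log n)$ rounds go back to Luby \cite{Luby} and to Alon, Babai and Itai \cite{ABI}. A deterministic algorithm with polylogarithmically many rounds came more than thirty years later, from Rozho\v{n} and Ghaffari \cite{RG}. Ghaffari and Grunau \cite{GG} have since obtained $\tilde O(\log^{5/3}n)$ rounds.\footnote{Logarithms are to base $2$, and $\tilde O$ hides factors polynomial in $\log\log n$.} For round complexity, the randomized and deterministic bounds are now close. This paper concerns a measure for which they have remained far apart.

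\subsection{Total energy and the role of randomness}

Chatterjee, Gmyr and Pandurangan \cite{CGP} introduced the \emph{sleeping model}, in which a node may switch itself off and pays only for the rounds in which it is awake. The total energy used by the network is then proportional to the average number of awake rounds per node. Their main theorem gives a Monte Carlo MIS algorithm for which this average is $O(1)$ in expectation. With high probability, their algorithm keeps every node awake for $O(\log n)$ rounds and ends within $O(\log^{3.41}n)$ rounds.

Later work improved the last two bounds \cite{GP22,DMP,GP23}. The constant average, however, has always come from sampling: a random part of the graph is processed while the rest sleeps, and many of the sleepers wake to find themselves dominated. Once the coins are fixed, this argument says nothing about a worst-case graph.

\subsection{Model and Complexity Measures}\label{sec:model}

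\paragraph{Sleeping model.} The network is an undirected graph $G=(V,E)$ with $n$ nodes. The nodes know $n$ and have distinct IDs in $\{1,\dots,n^c\}$ for a fixed constant $c$. They start together and proceed in synchronous rounds. An awake node computes and exchanges messages with its awake neighbors. It may then go to sleep until a round of its choice. A sleeping node cannot be woken by others, and messages addressed to it are lost. We use the \Local{} version of the model, which places no limit on message size. In the \Congest{} version, messages have $O(\log n)$ bits.

\paragraph{Complexity measures.} Let $a_v$ be the number of rounds in which $v$ is awake. This includes rounds in which $v$ only relays messages after its own output is settled. The \emph{node-averaged awake complexity} is $\frac1n\sum_v a_v$, and the \emph{worst-case awake complexity} is $\max_v a_v$. The \emph{round complexity} counts all rounds until the last node terminates. For a deterministic algorithm, each bound must hold for every graph and every assignment of IDs.

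\subsection{A near-constant average without coins?}

Barenboim and Maimon \cite{BM} gave a deterministic MIS algorithm with worst-case awake complexity $O(\log\Delta+\log^*n)$, where $\Delta$ is the maximum degree. Balliu, Fraigniaud, Olivetti and Rabie \cite{BFOR} achieved $O(\sqrt{\log n}\log^*n)$ on all graphs, using polynomially many rounds. We know of no better deterministic bound on general graphs for the average. This leads to the following question.
\begin{center}
\emph{How close to a constant node-averaged awake complexity\\ can a deterministic MIS algorithm come?}
\end{center}

\subsection{Our Contributions}

We show that in the sleeping \Local{} model a deterministic algorithm can achieve node-averaged awake complexity $O(\log\log\log n)$. We first obtain this together with sublogarithmic worst-case awake complexity (Theorem~\ref{thm:one}), and then together with polylogarithmic round complexity (Theorem~\ref{thm:two}). Table~\ref{tab} compares the bounds.

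\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|c|}
\hline
 & Setting & Node-averaged awake & Worst-case awake & Rounds\\ \hline
\cite{CGP} & rand., \Congest & $O(1)$ & $O(\log n)$ & $O(\log^{3.41}n)$\\
\cite{GP22} & rand., \Congest & $O(1)$ & $O(\log n)$ & $O(\log n)$\\
\cite{GP23} & rand., \Congest & $O(1)$ & $O(\log\log n)$ & $O(\log^2 n)$\\ \hline
\cite{BFOR} & det., \Local & $O(\sqrt{\log n}\log^*n)$ & $O(\sqrt{\log n}\log^*n)$ & $O(n^5\sqrt{\log n})$\\
Theorem~\ref{thm:one} & det., \Local & $O(\log\log\log n)$ & $O(\sqrt{\log n}(\log\log n)^4)$ & $O(n^{1/7})$\\ \hline
\cite{GG} & det., \Local & $\tilde O(\log^{5/3}n)$ & $\tilde O(\log^{5/3}n)$ & $\tilde O(\log^{5/3}n)$\\
Theorem~\ref{thm:two} & det., \Local & $O(\log\log\log n)$ & $\tilde O(\log^{5/3}n)$ & $\poly(\log n)$\\ \hline
\end{tabular}
\caption{MIS on general graphs. The randomized guarantees hold in expectation or with high probability.}
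\label{tab}
\end{table}

The same algorithms recover the $O(1)$ expected average of \cite{CGP} from very little randomness. A shared string of $\poly(\log\log n)$ bits suffices for the whole network, and so do $O(\log\log\log n)$ private bits per node. The coins affect only the cost: for every outcome, the output is an MIS and the bounds in the table hold.

Both results follow from the \emph{Reduction Lemma} (Lemma~\ref{lem:reduction}). It reduces MIS on general graphs, deterministically and with $O(1)$ awake rounds per node on average, to MIS on graphs that come with a proper $\poly(\log\log n)$-coloring.

The improvement lies in the use of randomness, and it has a price. Like \cite{BFOR,GG}, and unlike \cite{CGP}, we use large messages. Our deterministic average is not constant. We also do not improve the best bounds on worst-case awake complexity or on round complexity, and we have not optimized constants or exponents.

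\subsection{Comparison with Related Work}

Node-averaged complexity without sleeping was studied by Feuilloley \cite{Feu} and by Barenboim and Tzur \cite{BT}. In that setting MIS needs $\Omega(\sqrt{\log n/\log\log n})$ rounds on average, even with randomness and large messages \cite{BGKO}. Sleeping is therefore essential to our bounds. With sleeping and randomness, Dufoulon, Moses and Pandurangan \cite{DMP} reached worst-case awake complexity $O(\log\log n)$. Ghaffari and Portmann \cite{GP22,GP23} obtained the combinations in Table~\ref{tab}.

The closest deterministic work is that of Balliu et al.\ \cite{BFOR}. In the manner of Awerbuch et al.\ \cite{AGLP}, they repeatedly merge clusters of high degree and color clusters of low degree. Every node of a cluster takes part in each of its merging steps. We use a version of their algorithm as a subroutine (Lemma~\ref{lem:solver}), but only a small fraction of the nodes stay awake to run it.

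Several other ingredients are borrowed. Communication on a tree with $O(1)$ awake rounds is from \cite{BM,AMP}. Our Grouping Lemma adapts the digit-by-digit construction of ruling sets \cite{AGLP,SEW}. Merging clusters with many neighbors and interconnecting the others is the superclustering method for spanners \cite{EP,EM}. Doubly exponential growth of clusters appears there and in \cite{LPPP}. Our procedure for colored graphs is the recursion of \cite{CGP}, with colors used as in \cite{BM}, and its expected cost is bounded by the pruning argument of \cite{CGP}. What we add is the scheduling of merges in \emph{shifts}, and a peeling step that makes communication between shifts cheap.

\section{Challenges and High-level Overview}

With large messages, a node can hand its list of neighbors to a cluster leader and go to sleep. The leaders can then compute an MIS for everyone, provided that each pair of adjacent clusters keeps a path of relays awake. This is cheap if clusters are large and have few neighboring clusters. Clusters with too many neighbors can merge instead, and with suitable thresholds no cluster merges more than $O(\log\log n)$ times.

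The difficulty is that a sleeping node cannot be called. After a merge, new pairs of clusters need relays, and a node cannot know in advance whether it will be one of them. If all nodes wake after every merge to find out, the average cost is of order $\log\log n$.

We therefore divide each initial cluster evenly into $T=\Theta(\log\log n)$ shifts. During shift $i$, only the nodes of that shift and a sparse backbone are available, and two clusters count as adjacent only if an edge joins their nodes of shift $i$. A cluster either solves the problem on these nodes, or postpones them and merges. The input may decide in which shifts a cluster merges, but it cannot cause more than $T/8$ merges. So most nodes are served in their own shift, although a typical node wakes only $O(1)$ times. This count takes the place of random sampling.

Edges between different shifts remain. A node that joins the MIS has to inform its neighbors in later shifts, and this is affordable only if few nodes join. We let a node join only when it can charge its future awake rounds to many neighbors of its own. Most nodes that are not dominated in this way can be put into one of $\poly(\log\log n)$ independent sets.

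That leaves a graph with a proper $q$-coloring, where $q=\poly(\log\log n)$. A binary recursion finds an MIS of it with $O(\log q)=O(\log\log\log n)$ awake rounds per node. This is the only step whose average cost is not constant, and the only one that can use coins.

\section{The Shift MIS Algorithm}\label{sec:alg}

Let $\lambda=\lceil\log\log n\rceil$, let $c_0$ be a sufficiently large constant, and put $\kappa=\lambda+c_0$. We assume that $n$ exceeds a large constant, since otherwise each node can learn its whole component in $O(1)$ rounds. Every procedure is padded to a length that depends only on $n$ and its parameters, so all nodes know when each step begins. For a node set $J$, we write $N[J]$ for $J$ together with its neighbors.

\subsection{Building blocks}

All networks in this subsection have at most $n$ nodes, with distinct IDs in $\{1,\dots,n^c\}$.

\begin{fact}[Linial \cite{Linial}]\label{fact:linial}
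If the nodes know a bound $\Delta\ge\kappa$ on the maximum degree, they can compute a proper coloring with $\Delta^4$ colors in two rounds.
\end{fact}

Indeed, one round of Linial's reduction turns $Q$ colors into $O(\Delta^2\log Q)$ colors. Two rounds starting from the IDs give $O(\Delta^2(\log\Delta+\lambda))\le\Delta^4$ colors.

\begin{fact}[{\cite{BM}, \cite[Lemmas 6 and 7]{BFOR}}]\label{fact:trees}
Consider vertex-disjoint rooted trees. Suppose that each node knows a common bound $r$, its parent, and an integer height in $[0,r]$ that is larger than the height of its parent, for example its depth. Then broadcast and convergecast take $O(r+1)$ rounds and $O(1)$ awake rounds per node.

Given edges between the trees, the roots can simulate any sleeping algorithm on the network obtained by contracting the trees. A simulated round takes $O(r+1)$ rounds. A node is awake $O(1)$ times for each simulated round in which its tree is awake.
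\end{fact}

Here each tree edge is used at a time determined by the height of its parent endpoint. A simulated round consists of a broadcast, an exchange between trees, a convergecast, and a broadcast of the next wake-up time.

\begin{lemma}[Grouping Lemma]\label{lem:group}
Let $k\ge\kappa$. Suppose that some nodes have each picked exactly $k$ neighbors. Let $H$ consist of the picking nodes, the picked nodes, and the edges along which picks were made. Then $V(H)$ can be partitioned deterministically into at most $2|V(H)|/k$ rooted subtrees of $H$, each of depth at most
\[
D(k)=1440\lceil k^{1/40}\rceil+2 .
\]
This takes $O(D(k))$ rounds and $O(1)$ awake rounds per node. Each node learns its whole tree and any data held by the members of that tree.
\end{lemma}

\begin{proof}
A \emph{hub} is a node picked at least $k^2$ times. There are at most $|V(H)|/k$ hubs. A \emph{candidate} is a picking node that picked no hub. Two candidates \emph{conflict} if they picked a common node. The conflict graph has maximum degree at most $k^3$, and a round on it takes two rounds on $H$. We color it with $k^{12}$ colors by Fact~\ref{fact:linial}, and write each color with $480$ digits in base $B=\lceil k^{1/40}\rceil$.

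In phase $p=1,\dots,480$, a candidate drops out if it conflicts with a candidate that was still present at the start of the phase and has a smaller $p$-th digit. Two conflicting candidates that survive all phases would agree in every digit, which is impossible. Hence the survivors picked disjoint sets, and there are at most $|V(H)|/k$ of them. The hubs and the survivors are the roots.

Give each root the label $\ell=0$. Give any other candidate the label $\ell=(480-p)B+a$, where $p$ is the phase in which it dropped out and $a\ge1$ is its $p$-th digit. The candidate that caused it to drop out is within distance $2$ and has a smaller label. Moreover, every node is within distance $2$ of a labeled node: a picking node is a candidate or is adjacent to a hub, and every other node is adjacent to a picking node. So each node $w$ can compute the height
\[
h(w)=\min\{3\ell(x)+\operatorname{dist}_H(w,x) : x\text{ is labeled and }\operatorname{dist}_H(w,x)\le2\}\le D(k).
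\]
The nodes of height $0$ are exactly the roots. If $h(w)>0$, the minimum is not attained at $x=w$, because a node within distance $2$ with a smaller label would give a smaller value. The next node on a shortest path from $w$ to a minimizer therefore has smaller height. So $w$ can choose a neighbor of smaller height as its parent.

All of this takes $O(1)$ rounds. A convergecast and a broadcast (Fact~\ref{fact:trees}) complete the procedure.
\end{proof}

Leaders will compute independent sets on behalf of sleeping nodes. We formalize this task as follows.

\begin{definition}
A graph $F$ with at most $n$ vertices is \emph{hosted} on a network $H$ if each vertex of $F$ is assigned to a node of $H$, its host, and adjacent vertices have equal or adjacent hosts. Each host knows its vertices and their neighbors in $F$. In the \emph{hosted MIS} problem, the hosts must compute an MIS of $F$, each learning the status of its own vertices.
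\end{definition}

Part (a) of the next lemma is due to Barenboim and Maimon \cite{BM}. Part (b) follows the algorithm of Balliu et al.\ \cite{BFOR}, with Lemma~\ref{lem:group} as the merging step.

\begin{lemma}\label{lem:solver}
Hosted MIS can be solved deterministically
\begin{enumerate}
\item[(a)] in $O(Q)$ rounds and $O(\log Q)$ awake rounds per host, given a proper $Q$-coloring of $H$ with $Q\ge2$;
\item[(b)] in $n^{1/40+o(1)}$ rounds and $O(\sqrt{\log n})$ awake rounds per host, for any $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Hosts of a single color are nonadjacent and can work locally. For a larger palette, first recurse on its lower half. Then wake the hosts of both halves for one round and announce the chosen vertices. Delete the dominated vertices and recurse on the upper half.

(b) Let $k=\max\{\kappa,2^{\lceil\sqrt{\log n}\rceil}\}$. We maintain a partition of $H$ into rooted trees, which act as single nodes by Fact~\ref{fact:trees}. Initially they are singletons and all are active.

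In each phase, every active tree with at least $k$ active neighbors picks $k$ of them. The active trees that neither pick nor are picked retire. They induce a graph of maximum degree less than $k$, and we color them from a fresh palette of $k^4$ colors. The other active trees merge along the trees given by Lemma~\ref{lem:group}. Each old root learns the merged tree and tells its nodes their new parents and depths.

A phase costs $O(1)$ awake rounds and divides the number of active trees by at least $k/2$. So all trees retire within $g\le1+\log n/\log(k/2)=O(\sqrt{\log n})$ phases. A phase multiplies the depth plus one by $O(k^{1/40})$, so all depths are at most $(O(k^{1/40}))^g=n^{1/40+o(1)}$. The retired trees are properly colored with $gk^4=2^{O(\sqrt{\log n})}$ colors. Each root now gathers the vertices hosted in its tree, and we apply (a) to the contracted network.
\end{proof}

\subsection{The main loop}

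We use the parameters
\[
\Lambda=15\lambda,\qquad T=8\Lambda,\qquad \tau=T\Lambda,\qquad k_0=\tau+c_0,\qquad k_{j+1}=\lceil k_j^{1.05}\rceil,
\]
\[
d=2k_0^{10},\qquad q=d^4+2\tau^2=\poly(\log\log n).
\]
Let $L$ be the least index with $k_L^{10}>n$. Since $1.05^{15}>2$, we have $k_\Lambda\ge2^{2^\lambda}\ge n$, so $L\le\Lambda$.

Algorithm~\ref{alg} works in passes. In each pass, the deterministic procedure \textsc{Reduce} finds an independent set $J$ and a properly $q$-colored set $W$ that is disjoint from $N[J]$. The procedure \textsc{Split} then finds an MIS of $G[W]$. Nodes removed from $U$ terminate at the end of the pass.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State $U\gets V$
\For{$2\lambda$ passes}
  \State $(J,W)\gets\textsc{Reduce}(U)$
  \State $I\gets\textsc{Split}(W,0)$
  \State add $J\cup I$ to the output
  \State $U\gets U\setminus N[J\cup I]$ \Comment{all of $U$ wakes for one round}
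\EndFor
\State add an MIS of $G[U]$, computed by Lemma~\ref{lem:solver}(b) with $H=F=G[U]$ \label{line:last}
\end{algorithmic}
\caption{\textsc{ShiftMIS}}\label{alg}
\end{algorithm}

\subsection{The procedure \textsc{Reduce}}

Only the nodes of $U$ take part. They first spend one round learning their neighbors in $G[U]$.

\paragraph{Base trees.} Each node of degree at least $d$ in $G[U]$ picks $d$ neighbors, and we apply Lemma~\ref{lem:group}. We call the resulting trees \emph{base trees}. Nodes outside the base trees have degree less than $d$. They color the subgraph they induce with $d^4$ colors and sleep until the last round of \textsc{Reduce}.

\paragraph{Shifts.} For each base tree, say with $s$ nodes, list its nodes in preorder and cut the list into $T$ consecutive segments of at most $\lceil s/T\rceil$ nodes. Segments may be empty. Let $V_i$ be the union of the $i$-th segments. Let $A_i$ consist of the nodes of $V_i$ and their ancestors in the base trees. Each node knows its base tree, so it knows to which of these sets it belongs.

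\paragraph{Clusters.} A \emph{cluster} is a tree formed by connecting base trees with edges of $G[U]$, called \emph{joins}. It is rooted at the root of one of its base trees, its \emph{leader}, and it has a \emph{level}. Initially each base tree is a cluster of level $0$.

The \emph{backbone} consists of the roots of the base trees, the endpoints of the joins, and the base-tree ancestors of these endpoints. Within a cluster, the backbone is a subtree containing the leader. The same holds for the union of the backbone and $A_i$. We maintain the following invariant: each leader knows its whole cluster and its level, and each backbone node knows its parent and depth in the cluster.

During shift $i$, a cluster communicates by \emph{sweeps}. A sweep is a convergecast in the base trees restricted to $A_i$, then a convergecast on the backbone, then the two corresponding broadcasts in reverse order. It lets the leader hear from, and reply to, all nodes of its cluster that lie in $A_i$ or in the backbone. It costs each of them $O(1)$ awake rounds and involves no other node.

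\paragraph{Processing a shift.} Start with $J=\emptyset$ and process the shifts $i=1,\dots,T$ in order. Shift $i$ opens with a sweep in which each leader announces its ID and level. Then come the \emph{slots} $(i,0),\dots,(i,L-1)$. The clusters that had level $j$ at the start of the shift take part in slot $(i,j)$, and in no other slot of this shift. A slot has five steps.

\begin{enumerate}
\item \emph{Discovery.} All nodes of $J$ wake for one round and announce themselves, while the nodes of $V_i$ in participating clusters listen. In the next round the listeners exchange their IDs, their leaders' IDs, and whether they have a neighbor in $J$. They report to their leaders by a sweep. Two participating clusters are \emph{adjacent} if an edge joins their nodes in $V_i$.

\item \emph{Links.} Each cluster adjacent to at least $k_j$ clusters picks $k_j$ of them. A cluster is \emph{busy} if it picks or is picked, and \emph{quiet} otherwise. With two more exchanges and $O(1)$ sweeps, each leader learns who picked it and which adjacent clusters are quiet. For each pick, and for each pair of adjacent quiet clusters, the lexicographically least edge between the two clusters' nodes in $V_i$ becomes a \emph{link}. Both leaders know this edge.

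The \emph{relays} of a cluster are its leader and the nodes on the tree paths from the leader to its link endpoints. They lie in $A_i$ or in the backbone, so a sweep can tell them their role, parent and depth. By Fact~\ref{fact:trees}, the relays alone can simulate the network of clusters and links. Only relays are awake in Steps 3 and 4.

\item \emph{Merging.} The busy clusters run Lemma~\ref{lem:group} with $k=k_j$. Each resulting tree of clusters becomes one cluster of level $j+1$. The links of that tree become joins, and the leader of its root cluster becomes the new leader. The nodes of $V_i$ in busy clusters are \emph{postponed}: in this pass they receive no color and do not join $J$.

\item \emph{Peeling.} Let $F$ be the subgraph of $G$ induced by the nodes of $V_i$ that lie in quiet clusters and have no neighbor in $J$. It is hosted on the network of quiet clusters, whose maximum degree is less than $k_j$. The leaders repeat the following $2\tau$ times.
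\begin{enumerate}
\item Compute an MIS $M$ of $F$. If $k_j\le\log n$, use Fact~\ref{fact:linial} and Lemma~\ref{lem:solver}(a). Otherwise use Lemma~\ref{lem:solver}(b).
\item Each vertex of $F$ outside $M$ votes for its least neighbor in $M$. A vertex of $M$ is \emph{heavy} if it gets at least $\tau$ votes, and \emph{light} otherwise.
\item Add the heavy vertices to $J$. Give the light vertices a color reserved for this slot and this iteration. Delete $M$ and all neighbors of heavy vertices from $F$.
\end{enumerate}
Parts (b) and (c) take $O(1)$ simulated rounds.

\item \emph{Reporting.} A sweep in each old cluster tells the nodes of $V_i$ whether they were colored or added to $J$. In a busy cluster, the old leader knows the new cluster by Lemma~\ref{lem:group}, and the sweep delivers the new parents and depths to the backbone. Every node that enters the backbone lies in $A_i$, so the sweep reaches it. This restores the invariant.
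\end{enumerate}

After the last shift, all of $U$ wakes for one round and the nodes of $J$ announce themselves. The set $W$ consists of the colored nodes outside $N[J]$.

\subsection{The procedure \textsc{Split}}

Let $b=\lceil\log q\rceil$. Each node of $W$ forms a \emph{key} of $2b$ bits, consisting of $b$ \emph{coin bits} followed by its color. In the deterministic algorithm all coin bits are $0$. With private randomness, each node draws its own coin bits. With shared randomness, the shared string supplies $b$ fresh bits for each pass and each color, and all nodes of that color use them.

The call $\textsc{Split}(X,t)$, which has \emph{depth} $t$, is made by a set $X$ of nodes whose keys agree in the first $t$ bits.
\begin{enumerate}
\item All of $X$ wakes for one round. Nodes with no neighbor in $X$ join $I$ and leave the call. If $t=2b$, the call ends.
\item The remaining nodes whose $(t+1)$-st bit is $0$ form $X_0$ and call $\textsc{Split}(X_0,t+1)$. The others sleep.
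\item All nodes that remained after Step 1 wake for one round, and those in $I$ announce themselves.
\item The remaining nodes whose $(t+1)$-st bit is $1$ and that heard no announcement form $X_1$ and call $\textsc{Split}(X_1,t+1)$. The others sleep.
\end{enumerate}

\section{Analysis}

\subsection{Correctness}

\begin{lemma}\label{lem:correct}
For every value of the coin bits, \textsc{ShiftMIS} outputs an MIS of $G$.
\end{lemma}

\begin{proof}
Consider one pass. The vertices added to $J$ in one peeling iteration are independent. Their neighbors are deleted before the next iteration, and are excluded from $F$ in all later slots. So $J$ is independent. A color used in peeling is given to a subset of a single independent set $M$. There are $TL\le\tau$ slots, so at most $2\tau^2$ such colors are used. Together with the $d^4$ colors used outside the base trees, they form a proper $q$-coloring of $G[W]$.

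Adjacent nodes of $W$ therefore have distinct keys. We claim that $\textsc{Split}(X,t)$ selects the greedy MIS of $G[X]$ in order of increasing key, and argue by downward induction on $t$. For $t=2b$ the set $X$ is independent and all its nodes join. For $t<2b$, isolated nodes belong to every MIS. Among the other nodes, the greedy algorithm first handles $X_0$, and then handles the nodes with bit $1$ that are still undominated. These form $X_1$, which proves the claim.

Since $W$ is disjoint from $N[J]$, the set $J\cup I$ is independent. After each pass, the output so far is thus independent, and $U$ is exactly the set of nodes that are neither in it nor adjacent to it. Line~\ref{line:last} extends it to an MIS.
\end{proof}

\subsection{Node-averaged Awake Complexity}

The main step is the following lemma.

\begin{lemma}[Reduction Lemma]\label{lem:reduction}
For every $U\subseteq V$ with $|U|=m$, the procedure $\textsc{Reduce}(U)$ uses $O(m)$ awake rounds in total, and
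\[
|U\setminus(N[J]\cup W)|\le m/2 .
\]
\end{lemma}

We prepare its proof with three counting lemmas. Let $N_j$ be the number of clusters of level $j$ that are ever formed during the call. Define
\[
R_0=D(d),\qquad R_{j+1}=R_j+(2R_j+1)D(k_j).
\]

\begin{lemma}\label{lem:levels}
For $0\le j\le L$, we have $N_j\le m/k_j^{10}$, and every cluster of level $j$ has depth at most $R_j\le k_j$. In particular, no cluster reaches level $L$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:group} gives $N_0\le2m/d=m/k_0^{10}$. A cluster of level $j$ is busy at most once, because it then becomes part of a cluster of level $j+1$. Summing the bound of Lemma~\ref{lem:group} over all shifts gives $N_{j+1}\le2N_j/k_j$. Since $k_j\ge c_0$,
\[
k_{j+1}^{10}\le2^{10}k_j^{10.5}\le k_j^{11}/2,
\]
and the bound on $N_{j+1}$ follows by induction. Hence $N_L\le n/k_L^{10}<1$.

A path from a new leader uses at most $R_j$ edges in its old cluster. It then crosses at most $D(k_j)$ links, each followed by at most $2R_j$ edges within an old cluster. So its length is at most $R_{j+1}$. Finally, for large $c_0$ we have $R_0=O(k_0^{1/4})\le k_0$, and inductively $R_{j+1}=O(k_j^{1.025})\le k_{j+1}$.
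\end{proof}

In particular, every cluster has a slot in every shift. The next lemma is the reason for using shifts.

\begin{lemma}\label{lem:postponed}
At most $m/4$ nodes are postponed.
\end{lemma}

\begin{proof}
Fix a base tree with $s$ nodes. Whenever one of its segments is postponed, the level of its cluster increases. By Lemma~\ref{lem:levels} this happens at most $\Lambda$ times, so at most $\Lambda(s/T+1)$ of its nodes are postponed. The sum over all base trees is at most $m/8+\Lambda N_0\le m/4$.
\end{proof}

\begin{lemma}\label{lem:peel}
We have $|J|\le m/\tau$. Over all slots, at most $m/4$ vertices remain in the graphs $F$ when peeling ends.
\end{lemma}

\begin{proof}
The graphs $F$ of different slots are vertex-disjoint. A vertex that votes for a heavy vertex is deleted in the same iteration, so it casts at most one such vote during the call. Each vertex of $J$ received at least $\tau$ such votes. This proves the first claim.

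Suppose an iteration starts with $f$ vertices and ends with $f'$. Every remaining vertex lies outside $M$ and voted for a light vertex. Thus $f'\le(\tau-1)|M|$ and $|M|\le f-f'$, which give $f'\le(1-1/\tau)f$. After $2\tau$ iterations, the remaining fraction is at most $e^{-2}<1/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
A node of $U$ that is uncolored and lies outside $N[J]$ was either postponed or left in $F$ when peeling ended. By Lemmas~\ref{lem:postponed} and~\ref{lem:peel}, there are at most $m/2$ such nodes.

We now count awake rounds. The work before the first shift and after the last shift costs $O(1)$ per node. There are three other contributions.

\emph{Announcements.} A node of $J$ announces itself once in each of at most $\tau$ slots. By Lemma~\ref{lem:peel}, the total is at most $m$.

\emph{Sweeps and exchanges.} In shift $i$ these cost $O(1)$ for each node in $A_i$ or in the backbone. The joins form a forest on the $N_0$ base trees, so the backbone always has at most $N_0+2N_0R_0$ nodes.

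To bound $|A_i|$, recall that a subtree occupies an interval of the preorder that starts at its root. So if a node outside a segment is an ancestor of a node in the segment, it is also an ancestor of the first node of the segment. Hence $|A_i|\le|V_i|+N_0R_0$. Since $T,R_0\le k_0$, the total over all shifts is
\[
O\Big(\sum_{i=1}^T|V_i|+TN_0R_0\Big)=O(m+m/k_0^8)=O(m).
\]

\emph{Relays.} Slot $(i,j)$ has at most $k_jN_j$ links, because each cluster makes at most $k_j$ picks and each quiet cluster has fewer than $k_j$ neighbors. It therefore has at most
\[
N_j+2(R_j+1)k_jN_j=O(m/k_j^8)
\]
relays. We use only the following weak bound on the subroutines.
\begin{quote}
$(*)$ In slot $(i,j)$, the grouping and each hosted MIS computation keep a cluster awake for $O(k_j^2)$ simulated rounds.
\end{quote}
This holds because grouping costs $O(1)$, while hosted MIS costs $O(\log k_j)$ if $k_j\le\log n$ and $O(\sqrt{\log n})$ if $k_j>\log n$. A relay is thus awake $O(\tau k_j^2)=O(k_j^3)$ times in Steps 3 and 4 of the slot. The $k_j$ are distinct integers that are at least $T$, so the total over all slots is
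\[
\sum_{j<L}T\cdot O(m/k_j^8)\cdot O(k_j^3)=O\Big(m\sum_{j<L}k_j^{-4}\Big)=O(m).\qedhere
\]
\end{proof}

It remains to analyze \textsc{Split}. The second part of the next lemma adapts the Pruning Lemma of \cite{CGP} to coins that may be shared by a color class.

\begin{lemma}\label{lem:split}
For every value of the coin bits, $\textsc{Split}(W,0)$ takes $O(q^2)$ rounds and $O(\log q)$ awake rounds per node. With uniformly random coin bits, private or shared, each node is awake for $O(1)$ rounds in expectation.
\end{lemma}

\begin{proof}
The recursion tree has $O(2^{2b})=O(q^2)$ calls, and each call has at most two rounds of its own. A node takes part in at most one call at each depth. This proves the first statement.

Call a node $v$ \emph{live} at depth $t$ if it takes part in a call $\textsc{Split}(X,t)$ and has a neighbor in $X$. Only a node that is live at depth $t$ can take part in a call of depth $t+1$. We show that for $t<b$,
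\begin{equation}\label{eq:prune}
\Pr[v\text{ is live at depth }t+1]\le\tfrac34\Pr[v\text{ is live at depth }t].
\end{equation}

Let a \emph{class} be a single node if the coins are private, and a color class if they are shared. Each class is an independent set, and different classes have independent coins. Condition on all coin bits, except for the $(t+1)$-st bits of the classes whose first $t$ bits agree with those of $v$. The excepted bits remain independent and uniform. The conditioning determines the set $X$ of the depth-$t$ call for this prefix, since $X$ depends only on the first $t$ bits of all keys and on the keys with other prefixes. Suppose that $v$ is live in this call.

With probability $1/2$, the $(t+1)$-st bit of $v$ is $1$. Condition on this as well. Go through the other classes that meet $X$ in increasing order of key bits $t+2,\dots,2b$. Ties may be broken arbitrarily, since tied classes have the same color. We build a set $S$, initially empty. At the turn of a class, call one of its nodes \emph{free} if it is a non-isolated node of $G[X]$ with no neighbor in the current $S$. Then reveal the bit of the class, and add its free nodes to $S$ if the bit is $0$. The final $S$ is the greedy MIS of $G[X_0]$, which is the set selected in Step 2.

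Suppose that no neighbor of $v$ in $X$ is free at its turn. Then all these neighbors are adjacent to $S$, none of them is in $X_1$, and $v$ is not live at depth $t+1$. Otherwise, stop at the first class that contains a free neighbor of $v$. Its bit has not yet been revealed. With probability $1/2$ the bit is $0$, the neighbor enters $S$, and $v\notin X_1$. So $v$ stops being live with probability at least $\frac12\cdot\frac12$, which proves \eqref{eq:prune}.

The expected number of calls in which $v$ takes part is therefore at most
\[
1+\sum_{t=0}^{b}(3/4)^t+b\,(3/4)^b=O(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:average}
The node-averaged awake complexity of \textsc{ShiftMIS} is $O(\log\log\log n)$ for every value of the coin bits. With uniformly random coin bits, its expectation is $O(1)$.
\end{lemma}

\begin{proof}
A pass removes all of $N[J]\cup W$ from $U$, because $I$ is an MIS of $G[W]$. By Lemma~\ref{lem:reduction}, $|U|\le n/2^p$ after $p$ passes, in every execution. By Lemmas~\ref{lem:reduction} and~\ref{lem:split}, a pass on $m$ nodes always uses $O(m\log q)$ awake rounds. Its coins are fresh, so it uses $O(m)$ awake rounds in expectation, conditioned on the earlier passes. The passes thus cost $O(n\log q)=O(n\log\log\log n)$ in every execution and $O(n)$ in expectation.

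At most $n/2^{2\lambda}\le n/\log^2n$ nodes reach Line~\ref{line:last}. Each is awake there for $O(\log^2n)$ rounds, which adds $O(n)$.
\end{proof}

\subsection{Worst-case Awake Complexity and Round Complexity}

\begin{lemma}\label{lem:worst}
In every execution, \textsc{ShiftMIS} has worst-case awake complexity $O(\sqrt{\log n}(\log\log n)^4)$ and round complexity $O(n^{1/7})$.
\end{lemma}

\begin{proof}
Let $\alpha$ and $\rho$ bound the awake rounds and the total rounds of a single grouping or hosted MIS computation, measured on the network that runs it. Let $R=\max_{j<L}R_j$.

The cluster of a node takes part in one slot per shift, and this costs the node $O(\tau\alpha)$ awake rounds. Announcements and \textsc{Split} add $O(\tau+\log q)$ per pass. So each node is awake for
\begin{equation}\label{eq:awake}
O(\lambda T\tau\alpha)=O(\lambda^4\alpha)
\end{equation}
rounds. A sweep or a simulated round takes $O(R)$ rounds, so a slot takes $O(\tau\rho R)$ rounds. The whole algorithm takes
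\begin{equation}\label{eq:rounds}
O\big(\lambda(\tau^2\rho R+q^2)\big)\le\rho R\cdot\poly(\lambda)
\end{equation}
rounds. By Lemmas~\ref{lem:group} and~\ref{lem:solver}, we can take $\alpha=O(\sqrt{\log n})$ and $\rho=n^{1/40+o(1)}$. Lemma~\ref{lem:levels} and the choice of $L$ give $R\le k_{L-1}\le n^{1/10}$. The number of rounds is thus at most $n^{1/8+o(1)}=O(n^{1/7})$.
\end{proof}

A node belongs to $W$ in at most one pass, so it needs at most $b$ private coin bits. A shared string needs $2\lambda qb$ bits. Together with Lemmas~\ref{lem:correct}, \ref{lem:average} and~\ref{lem:worst}, this proves our first theorem.

\begin{theorem}\label{thm:one}
In the sleeping \Local{} model, there is a deterministic algorithm that computes an MIS of every $n$-node graph with
\begin{itemize}
\item $O(\log\log\log n)$ node-averaged awake complexity,
\item $O(\sqrt{\log n}\,(\log\log n)^4)$ worst-case awake complexity, and
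\item $O(n^{1/7})$ round complexity.
\end{itemize}
Given $\poly(\log\log n)$ shared random bits, or $O(\log\log\log n)$ private random bits per node, its expected node-averaged awake complexity is $O(1)$. Correctness and the three bounds above then hold for every outcome of these bits.
\end{theorem}

\subsection{Reducing the Round Complexity to Polylogarithmic}

We now reduce the number of rounds and keep the node-averaged bounds. The worst-case awake complexity increases.

\begin{theorem}\label{thm:two}
In the sleeping \Local{} model, there is a deterministic algorithm that computes an MIS of every $n$-node graph with
\begin{itemize}
\item $O(\log\log\log n)$ node-averaged awake complexity,
\item $\tilde O(\log^{5/3}n)$ worst-case awake complexity, and
\item $\poly(\log n)$ round complexity.
\end{itemize}
Given $\poly(\log\log n)$ shared random bits, or $O(\log\log\log n)$ private random bits per node, its expected node-averaged awake complexity is $O(1)$. Correctness and the three bounds above then hold for every outcome of these bits.
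\end{theorem}

The proof uses the following result.

\begin{fact}[Ghaffari and Grunau \cite{GG}]\label{fact:gg}
In the \Local{} model without sleeping, an MIS of a graph with at most $n$ nodes and distinct $O(\log n)$-bit IDs can be computed deterministically in $\tilde O(\log^{5/3}n)$ rounds.
\end{fact}

Hosts can simulate a round on a hosted graph in one round. So Fact~\ref{fact:gg} also solves our hosted MIS instances within the same bound.

\paragraph{Changes to \textsc{ShiftMIS}.} We make two changes.
\begin{enumerate}
\item Every use of Lemma~\ref{lem:solver}(b) is replaced by Fact~\ref{fact:gg}. This affects Line~\ref{line:last} and the slots with $k_j>\log n$.
\item In the slots with $k_j>\log n$, we change the procedure of Lemma~\ref{lem:group}. The survivors are now an MIS of the conflict graph, computed by Fact~\ref{fact:gg}. Hubs and survivors get label $0$, and all other candidates get label $1$.
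\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
In the modified grouping, the survivors still picked disjoint sets. By maximality, every candidate with label $1$ conflicts with a survivor. The rest of the proof of Lemma~\ref{lem:group} therefore applies. It gives the same bound on the number of trees, and now all heights are at most $5$.

For $k_j>\log n$ we may thus redefine
\[
R_{j+1}=R_j+5(2R_j+1)\le16R_j .
\]
This only decreases the $R_j$, so Lemmas~\ref{lem:correct}, \ref{lem:levels}, \ref{lem:postponed} and~\ref{lem:peel} remain valid.

Within slots, Fact~\ref{fact:gg} is used only when $k_j>\log n$. In that case $\tilde O(\log^{5/3}n)=O(k_j^2)$, so $(*)$ holds and the Reduction Lemma follows as before. Line~\ref{line:last} costs each remaining node $O(\log^2n)$ awake rounds, as the proof of Lemma~\ref{lem:average} requires. Both node-averaged bounds are therefore unchanged, and so is the number of coin bits.

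We can now take $\alpha=\tilde O(\log^{5/3}n)$, and \eqref{eq:awake} gives the worst-case awake complexity. We can take $\rho=O(\log^4n)$, since Lemma~\ref{lem:solver}(a) is applied with at most $\log^4n$ colors.

It remains to bound $R$. Up to and including the first level with $k_j>\log n$, we have $R_j\le k_j=O(\log^2n)$. Each later level multiplies $R_j$ by at most $16$, and there are at most $15\lambda$ levels. Hence $R=O(16^{15\lambda}\log^2n)=\poly(\log n)$, and \eqref{eq:rounds} gives the round complexity.
\end{proof}

\section{Conclusion}

In the sleeping \Local{} model, the constant node-averaged awake complexity of Chatterjee, Gmyr and Pandurangan can be matched deterministically up to a factor of $O(\log\log\log n)$, in polylogarithmically many rounds. We do not know whether this factor is necessary. By the Reduction Lemma, it would be enough to remove it on graphs that come with a proper $\poly(\log\log n)$-coloring. We also leave open whether a comparable deterministic average is possible with $O(\log n)$-bit messages, and whether one deterministic algorithm can combine the worst-case awake complexity of Theorem~\ref{thm:one} with the round complexity of Theorem~\ref{thm:two}.

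\end{document}
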